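\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\diff}{\mathbf{Diff}}
\newcommand{\kfour}{\mathbf{K4}}
\newcommand{\sfour}{\mathbf{S4}}
\newcommand{\sfive}{\mathbf{S5}}
\newcommand{\kft}{\mathbf{K4.3}}
\newcommand{\sft}{\mathbf{S4.3}}
\newcommand{\lc}{^{\textit{lcom}}}
\newcommand{\cm}{^{\textit{com}}}
\newcommand{\F}{\mathfrak F}
\newcommand{\D}{\Diamond}
\newcommand{\DD}{\blacklozenge}
\newcommand{\tr}{\mathsf t}
\newcommand{\dm}{\mathsf d}
\newcommand{\ct}{\mathsf c}
\newcommand{\spp}{\mathrm{sp}}
\newcommand{\up}{{\uparrow}}
\newcommand{\inn}{\mathsf{in}}

\begin{document}

\title{Decidable and Undecidable Bimodal Logics with a `Linear' Component\\
between Fusions and Commutators}
\author{Claude}
\date{Autonomous unpublished manuscript}
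\maketitle

\begin{abstract}
The commutators $[\kft,\diff]$ and $[\kft,\kft]$, in which a `linear' modality commutes and is confluent with the difference modality or with a second `linear' one, are known to be undecidable. Kurucz asked whether the first logic is decidable when only left commutativity is kept, and whether the second has the finite model property (fmp) when confluence is dropped. In this paper we answer both questions. We show that $\kft$ and $\diff$ with left commutativity give a decidable logic, although it is known to lack the fmp. We also show that left commutativity alone preserves the fmp if the first component is $\kft$ or $\sft$, and the second is a canonical transitive logic whose frames are closed under deleting and duplicating points. On the other hand, two commuting $\kft$- or $\sft$-modalities give an undecidable logic without the fmp, even with no confluence. So for two $\sft$-modalities either half of commutativity preserves decidability and the fmp, while the two halves together destroy both.
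\end{abstract}

\section{Introduction}\label{intro}

A normal multimodal logic has the \emph{finite model property} (\emph{fmp}) if each of its non-theorems fails in one of its finite frames. Together with finite axiomatisability, this implies decidability. Unimodal logics of linear time behave very well in both respects. Their frames are transitive and \emph{weakly connected}:
\[
\forall x,y,z\,\bigl(xRy\land xRz\to(y=z\lor yRz\lor zRy)\bigr).
\]
The logic $\kft$ of all such frames has the fmp, and so does every extension of its reflexive version $\sft$, by Bull's theorem \cite{Bull}.

We ask how much interaction with a second modality this good behaviour can survive. Decidability and the fmp both transfer from $L_0$ and $L_1$ to their \emph{fusion} $L_0\oplus L_1$, where there is no interaction at all (see \cite[Ch.~4]{GKWZ}). The \emph{commutator} $[L_0,L_1]$ of \cite{GS} extends the fusion with three axioms,
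\begin{equation}\label{ax}
\Box_1\Box_0p\to\Box_0\Box_1p,\qquad
\Box_0\Box_1p\to\Box_1\Box_0p,\qquad
\D_0\Box_1p\to\Box_1\D_0p,
\end{equation}
expressing \emph{left commutativity}, \emph{right commutativity} and \emph{confluence}:
\begin{align*}
&\text{(lcom)} && \forall x,y,z\,(xR_0yR_1z\to\exists u\ xR_1uR_0z),\\
&\text{(rcom)} && \forall x,y,z\,(xR_1yR_0z\to\exists u\ xR_0uR_1z),\\
&\text{(conf)} && \forall x,y,z\,\bigl(xR_1y\land xR_0z\to\exists u\,(yR_0u\land zR_1u)\bigr).
\end{align*}
We write $[L_0,L_1]\lc$ for the fusion plus the first axiom, and $[L_0,L_1]\cm$ for the fusion plus the first two. If $R_0$ is read as time, then (lcom) is the principle of `perfect recall', or of `decreasing domains'. The earlier results closest to ours are the following.

(I) Products of two `linear' logics with frames of unbounded size are undecidable \cite{MR,RZ}. Gabelaia, Kurucz, Wolter and Zakharyaschev \cite{GKWZ05} show that products and commutators of `transitive' logics with frames of unbounded depth, such as $[\sft,\sft]$, are undecidable and lack the fmp. All these logics contain the confluence axiom.

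(II) Hampson and Kurucz \cite{HK} show that $[\kft,\diff]$ is undecidable, where $\diff$ is the logic of the frames $(W,\ne)$. They also show undecidability for difference frames that decrease along a linear order. These structures always satisfy (lcom), but in general neither (rcom) nor (conf).

(III) Kurucz \cite{Kurucz} shows that $[\kft,\sfive]$ and $[\sft,\sfive]$ lack the fmp. By her Theorem~3, so do $[\kft,\diff]\lc$ and many other logics having only half of commutativity. She asks whether (II) extends to the logics of that theorem, and in particular whether $[\kft,\diff]\lc$ is decidable. She also asks about the fmp of logics with a weakly connected component lying properly between fusions and commutators, and in particular about $[\kft,\kft]\cm$ \cite[Section~5]{Kurucz}.

(IV) Weaker interaction is known to help in some other settings. The logic of subset spaces, where $\sfour$ and $\sfive$ are linked by (lcom), is decidable \cite{DMP}. Kruskal's theorem gives the decidability of several products with expanding domains over Noetherian time \cite{GKWZ06}; see \cite{CFJS} for recent completeness results. The intuitionistic modal logics $\mathbf{IS4}$ and $\mathbf{IK4}$, whose frames have confluence and half of commutativity, are decidable \cite{GKMS}.

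\medskip
In this paper we answer the two specific questions in (III). Contrary to what (II) and (III) suggest, $[\kft,\diff]\lc$ is decidable. On the other hand, $[\kft,\kft]\cm$ lacks the fmp and is undecidable, so confluence can be dropped from (I) when both components are `linear'. We also obtain a general positive result on the fmp of $[\kft,L_1]\lc$ and $[\sft,L_1]\lc$. It applies to $L_1=\kfour,\sfour,\sft,\sfive$, though not to $L_1=\kft$. Thus the negative results on $[\sft,\sft]$, $[\sft,\sfive]$ and $[\kft,\sfive]$ in (I) and (III) do not survive when only (lcom) is kept.

Section~\ref{defs} fixes the notation and recalls some facts about canonical models. The theorems are stated in Section~\ref{results} and proved in Section~\ref{proofs}. Section~\ref{disc} lists some questions that we do not settle.

\section{Bimodal logics and canonical models}\label{defs}

For basic modal logic we refer to \cite{CZ}. Bimodal formulas are built from variables using $\neg$, $\land$, $\D_0$ and $\D_1$, and are evaluated in models on \emph{$2$-frames} $(W,R_0,R_1)$. All logics are normal. In the \emph{product} $\F_0\times\F_1$ of two frames, $R_i$ moves the $i$th coordinate along the relation of $\F_i$ and keeps the other fixed. The logic of all products of frames for $L_0$ and $L_1$ is $L_0\times L_1$.

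For a relation $R$, we write $R^+$ for its \emph{reflexive} closure, and $R(X)$ or $R(x)$ for the image of a set or a point. Accordingly, $\D_i^+\psi=\psi\lor\D_i\psi$ and $\Box_i^+\psi=\psi\land\Box_i\psi$. If $R$ is transitive, then the \emph{cluster} of $x$ is $\{y: xR^+yR^+x\}$. It is \emph{degenerate} if it is a single irreflexive point. The frames for $\diff$ are those where $R^+$ is an equivalence relation. The logics $\kft$, $\sft$ and $\diff$ have finitely many Sahlqvist axioms, and the formulas \eqref{ax} are Sahlqvist too. So their combinations are canonical and Kripke complete.

\paragraph{Canonical models.}
Let $(W,R_0,R_1)$ be the canonical frame of a bimodal logic. The sets defined by formulas form a clopen base of a compact Hausdorff topology on $W$, in which $R_0$ and $R_1$ are closed relations. We use the following standard facts.
\begin{itemize}
\item Disjoint closed sets can be separated by a formula. Converses and compositions of closed relations are closed, and so are images of closed sets under them.
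\item Given a closed preorder on a compact Hausdorff space, every point of a closed set $A$ is above a minimal and below a maximal point of $A$. (This follows from Zorn's lemma. Minimality and maximality are meant up to the equivalence induced by the preorder.)
\end{itemize}

\paragraph{Types.}
Fix a formula $\varphi$, and let $\Sigma$ be the set of its subformulas. A \emph{type} is a triple $(\tr,\dm_0,\dm_1)$ of subsets of $\Sigma$ such that $\tr$ respects the Booleans, and $\D_i\psi\in\tr$ iff $\psi\in\dm_i$, for all $\D_i\psi\in\Sigma$. Its \emph{content} is $\ct=\tr\cup\dm_0$. The type of a point $x$ in a model is given by $\tr(x)=\{\psi\in\Sigma:x\models\psi\}$ and $\dm_i(x)=\{\psi\in\Sigma:x\models\D_i\psi\}$. Having a given type is expressible by a formula, and
\begin{equation}\label{truth}
\dm_i(x)=\bigcup\{\tr(y):xR_iy\}\qquad(i<2).
\end{equation}
Conversely, if types are assigned to the points of a $2$-frame so that \eqref{truth} holds, then under the obvious valuation every formula in $\tr(x)$ is true at $x$. If $R_0$ is transitive and $xR_0y$, then $\ct(y)\subseteq\dm_0(x)\subseteq\ct(x)$. In particular, the content is constant on $R_0$-clusters.

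\section{Results}\label{results}

\begin{theorem}\label{t:diff}
The logics $[\kft,\diff]\lc$ and $[\sft,\diff]\lc$ are decidable.
\end{theorem}

For symmetric $R_1$, (rcom) and (conf) are equivalent. So by \cite[Thm.~3]{Kurucz} and \cite[Cor.~4.2]{HK} we obtain:

\begin{corollary}
$[\kft,\diff]\lc$ is a decidable logic without the fmp, and it becomes undecidable when either of the other two axioms in \eqref{ax} is added.
\end{corollary}

Given a frame $(W,R)$ and a map $f\colon W'\to W$ with $W'\neq\emptyset$, the \emph{pullback} along $f$ is the frame $(W',R')$ where $xR'y$ iff $f(x)Rf(y)$. It results from deleting some points and duplicating others. Every class defined by universal sentences without equality is closed under pullbacks. Examples are the frames for $\kfour$, $\sfour$, $\sft$ and $\sfive$. The frames for $\kft$ and $\diff$ are not closed under pullbacks.

\begin{theorem}\label{t:fmp}
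Let $L_0$ be $\kft$ or $\sft$, and let $L_1$ be a unimodal logic such that
\begin{itemize}
\item $L_1$ is canonical and contains $\kfour$, and
\item the class of frames for $L_1$ is closed under pullbacks.
\end{itemize}
Then $[L_0,L_1]\lc$ has the finite model property.
\end{theorem}

\begin{corollary}
If $L_0$ is $\kft$ or $\sft$, and $L_1$ is one of $\kfour$, $\sfour$, $\sft$, $\sfive$, then $[L_0,L_1]\lc$ has the fmp and is decidable.
\end{corollary}

Our last theorem concerns both halves of commutativity. Extending the terminology of \cite{Kurucz}, we say that a frame contains an \emph{$(\alpha,>)$-type chain}, for an ordinal $\alpha$, if it has distinct points $a_m$, for $m<\alpha$, such that $a_mRa_n$ iff $m>n$, whenever $m\ne n$.

\begin{theorem}\label{t:undec}
Let $L$ be any bimodal logic containing $[\kft,\kft]\cm$.
\begin{itemize}
\item[{\rm (i)}] If for every $n<\omega$ there is a frame $\F_0\times\F_1$ for $L$ with both $\F_i$ containing an $(n,>)$-type chain, then $L$ is undecidable.
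\item[{\rm (ii)}] If there is a frame $\F_0\times\F_1$ for $L$ with both $\F_i$ containing an $(\omega+1,>)$-type chain, then $L$ lacks the finite model property.
\end{itemize}
\end{theorem}

\begin{corollary}
Let $L_0,L_1\in\{\kft,\sft\}$. Then every logic between $[L_0,L_1]\cm$ and $L_0\times L_1$ is undecidable and lacks the fmp.
\end{corollary}

Swapping the modalities interchanges (lcom) and (rcom). So Theorems~\ref{t:fmp} and~\ref{t:undec} give:

\begin{corollary}
The extension of $\sft\oplus\sft$ with either commutativity axiom is decidable and has the fmp. Its extension with both has neither property.
\end{corollary}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{t:diff}]
Let $L=[L_0,\diff]\lc$, where $L_0$ is $\kft$ or $\sft$. As $L$ is finitely axiomatisable, it is enough to show that the $L$-consistent formulas are recursively enumerable. Fix a formula $\varphi$.

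We use a form of quasimodels (see \cite{GKWZ} for the method, and \cite{Hampson} for its use with $\diff$). Call the $R_1^+$-classes of a model its \emph{columns}. Our quasimodels keep the relation $R_0$ and record what the columns look like, but they do not say which points share a column.

A \emph{group} $g$ is a finite non-empty set of \emph{labels}, together with a \emph{multiplicity} $\mu_g\in\{1,\omega\}$. Every label has a type, and is declared either \emph{single} or \emph{plural}. We write $\lambda\frown\lambda'$ if the two labels are in the same group, and either $\lambda\ne\lambda'$ or $\lambda$ is plural.

Take finitely many disjoint groups and a countable frame $(V,R)$ for $L_0$. We call its points \emph{nodes}, and say that $x$ \emph{sees} $y$ if $xRy$. Suppose that every node $x$ carries a label $\ell(x)$, from which it inherits a type and a group. The \emph{weight} $w(z)$ of a node $z$ is $2$ if $\ell(y)\frown\ell(z)$ for some $y$ with $yR^+z$ or $zR^+y$. Otherwise it is $1$. The \emph{support} $\spp_g(z)$ is the sum of the following contributions of the labels in $g$:
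\begin{itemize}
\item a single label contributes $1$ if all nodes carrying it see $z$;
\item a plural label contributes $2$ if at least $\mu_g$ nodes carrying it see $z$.
\end{itemize}
Such a structure is a \emph{quasimodel} if
\begin{itemize}
\item[(Q1)] $\dm_1(\lambda)=\bigcup\{\tr(\lambda'):\lambda\frown\lambda'\}$ for every label $\lambda$;
\item[(Q2)] $\dm_0(x)=\bigcup\{\tr(y):xRy\}$ for every node $x$;
\item[(Q3)] each single label in $g$ is carried by exactly $\mu_g$ nodes, and each plural one by at least $\mu_g$ nodes;
\item[(Q4)] if a node of group $g$ sees a node of the same group as $z$, then $\spp_g(z)\ge w(z)$.
\end{itemize}
It is a quasimodel \emph{for} $\varphi$ if $\varphi\in\tr(x)$ for some node $x$.

\begin{lemma}\label{l:sound}
If there is a quasimodel for $\varphi$, then $\varphi$ is satisfiable in a frame for $L$.
\end{lemma}

\begin{proof}
We divide the nodes of each group $g$ into $\mu_g$ columns. Each column should contain exactly one node with each single label, and at least one with each plural label. Also, whenever a plural label $\lambda$ contributes to $\spp_g(z)$, each column should contain a $\lambda$-node that sees $z$. For $\mu_g=1$ there is nothing to do. For $\mu_g=\omega$, distribute the nodes with each single label bijectively. For a plural label we have countably many infinite sets of nodes, each of which must meet every column. So enumerate the pairs of a set and a column, use a fresh node for each pair, and put the remaining nodes anywhere.

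Let $R_0=R$, and let $xR_1y$ iff $x$ and $y$ share a column and $\ell(x)\frown\ell(y)$. Distinct nodes of a column are $R_1$-related, so $(V,R_1)$ is a frame for $\diff$. By (Q1) and (Q2), we have \eqref{truth}.

For (lcom), suppose $xR_0yR_1z$, and let $g$ be the group of $x$. Then $\spp_g(z)\ge w(z)\geq 1$. Every label $\lambda$ contributing to $\spp_g(z)$ is carried by some $u$ in the column of $x$ with $uR_0z$. If $\ell(x)\frown\lambda$ for such a $\lambda$, then $xR_1uR_0z$. Otherwise, $\ell(x)$ is single and is the only contributing label, so $\spp_g(z)=1$ and $xR_0z$. But then $y$ and $z$ are equal or $R$-comparable by weak connectedness, and so $w(z)=2$, a contradiction.
\end{proof}

\begin{lemma}\label{l:re}
The set of formulas having a quasimodel is recursively enumerable.
\end{lemma}

\begin{proof}
An \emph{order-theoretic forest} is a countable partial order in which the elements above any given element form a chain. By \cite[Cor.~4.22(2)]{Courcelle}, it is decidable whether a sentence of monadic second-order logic with a finiteness predicate holds in some order-theoretic forest.

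A countable frame for $L_0$ is coded by such a forest: order its clusters by $R^+$, attach each node as a minimal element directly below its cluster, and mark the nodes and the non-degenerate clusters by set variables. Being such a code is expressible, and $R$ is definable in the code. Once the groups are fixed, the labelling can be given by further set variables, (Q1) can be checked directly, and (Q2)--(Q4) can be expressed using the finiteness predicate. It remains to run through all finite collections of groups.
\end{proof}

\begin{lemma}\label{l:compl}
If $\varphi$ is $L$-consistent, then there is a quasimodel for $\varphi$.
\end{lemma}

\begin{proof}
We work in the canonical model of $L$. There $x$ \emph{sees} $y$ if $xR_0y$. We say that $x$ is \emph{under} $y$, and $y$ is \emph{above} $x$, if $xR_0^+y$. The same words apply to $R_0$-clusters.

Let $x\preceq y$ iff $xR_1^+uR_0^+y$ for some $u$. By (lcom), this is a closed preorder. We write $\prec$ for its strict part, $\up B$ for the $\preceq$-upset generated by $B$, and $\D^*$ for $\D_1^+\D_0^+$. The equivalence classes of $\preceq$ are called \emph{blocks}. They are closed unions of columns.

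An \emph{entry} of a block $B$ is an $R_0$-cluster that is $R_0^+$-minimal in $B$. Every point of $\up B$ is above an entry of $B$. An entry is \emph{heavy}, and has weight $2$, if it contains an $R_1$-related pair of (possibly equal) points. Otherwise it is \emph{light}, and has weight $1$.

\begin{claim}\label{c:lift}
Let $X$ be a column of a block $B$, and let $y,y'\in\up B$ with $yR_1y'$. Then there are $u,u'\in X$, both lying in entries of $B$, such that $uR_1u'$, $uR_0^+y$ and $u'R_0^+y'$.
\end{claim}

\begin{proof}
The pairs $(u,u')\in X^2$ with $uR_1u'$, $uR_0^+y$ and $u'R_0^+y'$ form a closed set, which is non-empty by (lcom). Take a pair that is minimal for $R_0^+$ applied coordinatewise. Suppose that $v\in B$ sees $u$, and take $x\in X$ under $v$. By (lcom), $xR_1x'R_0u'$ for some $x'$. By minimality, $uR_0^+xR_0^+v$. So $u$ lies in an entry. As $R_1$ is symmetric, the same argument applies to $u'$.
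\end{proof}

We will use the following properties of entries.
\begin{itemize}
\item[(E1)] A heavy entry of $B$ has an $R_1$-related pair in each column of $B$. A light one meets each column of $B$ in exactly one point, and this point is $R_1$-irreflexive.
\item[(E2)] If $e'$ is an entry of a block in $\up B$, then the entries of $B$ under $e'$ have total weight at least that of $e'$.
\item[(E3)] No point is under two distinct entries of the same block.
\item[(E4)] A light entry of $B$ sees no point of $B$ outside itself.
\end{itemize}
Here (E1) and (E2) follow from the definition of $\preceq$ and Claim~\ref{c:lift}, and (E3) from weak connectedness. For (E4), suppose that an entry $e$ sees $y\in B-e$, and take $z\in e$ in the column of $y$. Then $zR_0yR_1z$, so $zR_1uR_0z$ for some $u$. Thus $u\in e$, and $e$ is heavy.

For each content $c$, let $a_c(B)$ be the number of entries of $B$ with content $c$, and $b_c(B)$ their total weight, both taken in $\omega\cup\{\infty\}$.

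\begin{claim}\label{c:open}
For $n<\omega$, the union of the blocks $B$ with $a_c(B)\ge n$ is open. The same holds for $b_c$.
\end{claim}

\begin{proof}
Let $x$ lie in a column $X$ of a block $B$, and let $e_1,\dots,e_k$ be distinct entries of $B$ with content $c$. The sets $X\cap e_i$ are closed and disjoint. So there are pairwise inconsistent formulas $\alpha_i$, each implying content $c$, such that $\alpha_i$ holds on $X\cap e_i$. The points above the $\neg\alpha_i$-points of $X$ form a closed set disjoint from $e_i$. Take a formula $\chi_i$ that is false on this set and true on $e_i$. By (E1), $x$ satisfies
\[
\Box_1^+(\D_0^+\chi_i\to\alpha_i)\land\D_1^+\chi_i\ \text{ for all $i$},\qquad
\D_1^+(\chi_i\land\D_1\chi_i)\ \text{ for heavy $e_i$}.
\]
Let $x'$ be any point satisfying these formulas, with column $X'$ and block $B'$. Let $E_i$ be the set of entries of $B'$ that are under a $\chi_i$-point of $X'$. Each entry in $E_i$ meets $X'$, and does so only in $\alpha_i$-points. Hence the $E_i$ are disjoint, and consist of entries with content $c$. Each $E_i$ is non-empty, and for heavy $e_i$ its total weight is at least $2$ by Claim~\ref{c:lift}. The claim follows.
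\end{proof}

Given a block $B$, fix $N<\omega$ greater than the number of types and than all the finite values $a_c(B)$ and $b_c(B)$. Let $U$ be the union of the blocks $B'$ such that
\[
a_c(B')\ge\min(N,a_c(B))\quad\text{and}\quad b_c(B')\ge\min(N,b_c(B))\quad\text{for all $c$}.
\]
Then $B\subseteq U$, and $U$ is open by Claim~\ref{c:open}. Put
\[
K=\{y\in\up B: y\prec y'\text{ for some }y'\in U\},\qquad F=\up B-(K\cup B).
\]
Clearly $K$ is $\preceq$-downward closed in $\up B$, and $F$ is a $\preceq$-upset.

The set $F$ is also closed. Indeed, if $K=\emptyset$ then $F=\up B-U$. Otherwise $B\subseteq K$, and it is enough to see that $K$ is open in $\up B$. Suppose $y\prec y'\in U$. Take $\chi$ true at $y$ and false on $\up\{y'\}$, and $\theta$ true at $y'$ and false outside $U$. Then $y$ satisfies $\chi\land\D^*(\theta\land\neg\D^*\chi)$, and every point of $\up B$ satisfying this formula is in $K$.

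So we can choose distinct $\preceq$-minimal blocks $B_1,\dots,B_m$ of $F$, with $m\ge0$, such that every content occurring in $F$ occurs in some $\up B_j$. We call them the \emph{children} of $B$.

\begin{claim}\label{c:wf}
There is no infinite sequence of blocks in which each block is followed by one of its children.
\end{claim}

\begin{proof}
Let $B^0,B^1,\dots$ be such a sequence. By Dickson's lemma, there are even $i<j$ with $a_c(B^i)\le a_c(B^j)$ and $b_c(B^i)\le b_c(B^j)$ for all $c$. As $B^{i+1}\prec B^j$, the block $B^{i+1}$ lies in the set $K$ defined from $B^i$. So it is not a child of $B^i$.
\end{proof}

We say that a quasimodel \emph{represents} $B$ if it has a set of pairwise $R$-incomparable nodes, called \emph{sources}, each with a \emph{price} $1$ or $2$, such that
\begin{itemize}
\item[(S1)] every content occurring in $\up B$ is the content of a node;
\item[(S2)] for every node $z$, the sources $s$ with $sR^+z$ have total price at least $w(z)$;
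\item[(S3)] whenever $a_c(B)$ is finite, there is an injection $s\mapsto e(s)$ from the sources with content $c$ to the entries of $B$ with content $c$, such that the price of $s$ is the weight of $e(s)$.
\end{itemize}
We show that every block is represented. By (S1) and (Q2), this proves the lemma. By Claim~\ref{c:wf}, we may assume that the children $B_j$ of $B$ are represented by quasimodels $Q_j$. Take their disjoint union, and call its nodes, groups and sources \emph{old}.

We add new nodes with labels from new groups, so that no old node sees a new one, and we choose new sources. The result may be uncountable. In that case we read $\omega$ as `infinitely many', and at the end take a countable elementary substructure, with predicates for labels and for the sources of each price. This preserves (Q1)--(Q4) and (S1)--(S3). For old nodes $z$, conditions (Q4) and (S2) will follow from
\begin{itemize}
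\item[($*$)] for every old source $s$ and new group $g$, both $\spp_g(s)$ and the total price of the new sources seeing $s$ are at least the price of $s$.
\end{itemize}
Indeed, the weights of old nodes do not change, and whatever sees $s$ sees all of $R^+(s)$. Moreover, no node sees two old sources, by weak connectedness. So no single label or new source is counted for two of them, and (S2) for the $Q_j$ gives what we need.

Two more notions are needed. For $x\in K\cup B$, the set $R_0(x)\cap F$ is closed and linearly preordered. If it is non-empty, then it has a least cluster, the \emph{exit} of $x$, and consists of the points above this cluster. If $x,y\in K\cup B$ and $xR_0y$, then $x$ and $y$ see the same points of $F$, by weak connectedness. If $x$ sees an entry of a child $B_j$, then this entry is the exit of $x$, because $B_j$ is minimal in $F$.

Next, suppose that the points of a column have finitely many colours, each colour determining a type. The \emph{shape} of the column is the set of its colours, marked as follows. A colour is single if just one point of the column has it and this point is $R_1$-irreflexive. Otherwise it is plural. Any copy of a shape, viewed as a group, satisfies (Q1).

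\medskip
\noindent\emph{Case 1: $K=\emptyset$.}
Call an entry of $B$ \emph{named} if $a_c(B)$ is finite for its content $c$. Colour each point of $B$ by its type and, if it lies in a named entry, by that entry. For each shape shared by infinitely many columns of $B$, create one group of multiplicity $\omega$. For each of the finitely many other columns, create a group of multiplicity $1$. The points of $B$, with $R_0$ and the induced labels, become new nodes. Then (Q1) and (Q3) hold.

Call $B$ \emph{flat} if it contains no $R_0$-edge. Then $B$ is one column, and each of its points is an entry. If $B$ is not flat, then by (lcom) each of its points is seen from $B$, and so no entry is degenerate. In the latter case we enlarge each unnamed entry $e$. Let $c$ be its content. Every column of $B$ has infinitely many points in entries with content $c$, so every new group has a plural unnamed label $\lambda$ with $\dm_0(\lambda)=\ct(\lambda)=c$. For each new group, add infinitely many nodes with such a label to the cluster $e$.

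Now we connect the new nodes to the old ones. Having a common $R_0^+$-successor in $B$ is an equivalence relation on $B$. Call its classes, together with the nodes just added to their entries, \emph{trees}. The points of a tree share their exit, if they have one. For each tree with an exit, choose an old node with the same content as the exit, which is possible by (S1). Let the whole tree see this node and its successors. This gives a frame for $L_0$ satisfying (Q2).

We make two restrictions on this choice. A tree whose exit is $e(s)$, for an old source $s$, is given $s$. If $a_c(B_j)=\infty$, then infinitely many trees have as their exit an entry of $B_j$ with content $c$, and we give each of the countably many sources of $Q_j$ with content $c$ to two such trees. By (E2), every old source is now seen by entries of $B$ whose total weight is at least its price.

If a node $z$ is seen by entries of total weight at least $k\in\{1,2\}$, then $\spp_g(z)\ge k$ for all new $g$. For flat $B$ this is immediate from the definition of shapes. Otherwise, an unnamed entry yields a contribution of $2$ by its added nodes. A named entry contributes at least its weight by (E1), using labels that occur nowhere else.

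As new sources take one node from each entry. Its price is the weight of the entry if this is named, and $2$ otherwise. Then ($*$), (S1) and (S3) hold.

It remains to check (Q4) and (S2) for a new node $z$. If $B$ is flat, then (Q4) is vacuous and $z$ is a source. If its price is $1$, then its label is single, and $w(z)=1$. If $B$ is not flat, then $z$ is seen by an entry $e$. If $e$ is heavy or unnamed, we are done. Otherwise, by (E4), $z$ and all the new nodes comparable with it lie in $e$. By (E1), each new group has just one label belonging to $e$, and this label is single. So $w(z)=1$, as required.

\medskip
\noindent\emph{Case 2: $K\ne\emptyset$.}
Here we replace $K$ by infinitely many repetitions of its columns, in the spirit of the accelerations of Karp and Miller \cite{KM}. Call a block $B'\subseteq U$ with $B\prec B'$ a \emph{return}. Every point of $K$ is $\prec$-below a return. Let $K^*$ be the union of $K$ and the entries of all returns.

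A content $c$ is \emph{renewed} if some point of $K^*$ with content $c$ is above an entry of $B$ with a different, hence larger, content. A content $c$ that is not renewed is \emph{scarce} if $0<a_c(B)<\infty$, and \emph{abundant} if $a_c(B)=\infty$. Let $e_1,\dots,e_k$ be the entries of $B$ with scarce contents, and let $D_i=K\cap R_0^+(e_i)$. The points of $K$ outside all the $D_i$ are \emph{generic}. Their contents are renewed or abundant.

\begin{claim}\label{c:thread}
\begin{itemize}
\item[{\rm (a)}] Every return has an entry $e_i'$ with the same content and weight as $e_i$, such that $e_i$ is the only entry of $B$ under $e_i'$.
\item[{\rm (b)}] If $y\in D_i$, then $\dm_0(y)=\ct(y)=\ct(e_i)$, and $e_i$ is the only entry of $B$ under $y$. So the $D_i$ are disjoint, and no generic point sees a point of $D_i$.
\item[{\rm (c)}] If $e_i$ is heavy, then $D_i$ has an $R_1$-related pair in each column of $K$. If $e_i$ is light, then $D_i$ meets each column of $K$ in exactly one point, which is $R_1$-irreflexive.
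\item[{\rm (d)}] If $c$ is abundant, then each column of $K$ has two distinct generic points of the same type, with $\dm_0=\ct=c$.
\end{itemize}
\end{claim}

\begin{proof}
(a) Let $c$ be scarce and $B'$ a return. To each entry $e'$ of $B'$ with content $c$, assign the set of entries of $B$ under it. These all have content $c$, as $c$ is not renewed. The assigned sets are disjoint by (E3), and by (E2) each weighs at least as much as its $e'$. Since $a_c(B')\ge a_c(B)$ and $b_c(B')\ge b_c(B)$, they are singletons, and give a weight-preserving bijection.

For the other items, take a column $Y\subseteq K$ and a return $B'$ with $Y\prec B'$.

(b) If $y\in Y\cap D_i$, then both $y$ and $e_i'$ are above $e_i$. So $y$ sees $e_i'$ by weak connectedness, and (a) applies.

(c) Some point of $Y$ sees $e_i'$, and by (a) all such points are in $D_i$. If $e_i$ is heavy, then so is $e_i'$, and (lcom) gives an $R_1$-related pair of such points. If $D_i$ has an $R_1$-related pair, then $e_i$ is heavy by Claim~\ref{c:lift} and (b).

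(d) The return $B'$ has at least $N$ entries with content $c$. By (E3), these are seen by at least $N$ distinct points of $Y$. As $c$ is not renewed, each of these points is above an entry of $B$ with content $c$. So they have $\dm_0=\ct=c$, and are generic by (b). Two of them have the same type.
\end{proof}

Colour each point of $K$ by its type and, if it lies in $D_i$, by $i$. For each shape of a column of $K$, create one new group, of multiplicity $\omega$. So every point of $K$ has a label, which is either \emph{generic} or an \emph{$i$-label}.

To \emph{graft} a labelled frame under a node is to add a fresh copy of the frame, all of whose points see that node and its successors. We only graft transitive frames in which any two distinct points are comparable, and which are reflexive if $L_0=\sft$. So we always obtain a frame for $L_0$. For $x\in K$ and $z\in R_0(x)$, grafting $R_0^+(x)-R_0^+(z)$ under a node with content $\ct(z)$ preserves (Q2), provided this set lies in $K$ and so has labels.

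For abundant $c$, a \emph{pool} with content $c$ is a cluster consisting, for each new group, of infinitely many nodes with a plural generic label $\lambda$ of that group such that $\dm_0(\lambda)=\ct(\lambda)=c$. Pools exist by Claim~\ref{c:thread}(d). Grafting a pool under a node with the same content preserves (Q2).

Any node whose content $c$ is abundant or renewed can be \emph{fed}: we can graft finitely many frames with generic labels, the first under the given node and each further one under a least node of the previous one, so that (Q2) is preserved and the last frame is a pool. We show this by downward induction on $c$. For abundant $c$, graft a pool. If $c$ is renewed, take $z\in K^*$ with content $c$, above an entry $e$ of $B$ with a larger content. Then $e$ is none of the $e_i$. This follows from Claim~\ref{c:thread}(b) if $z\in K$, and from Claim~\ref{c:thread}(a) and (E3) if $z$ is in an entry of a return. So any $x\in e$ is generic. The set $R_0^+(x)-R_0^+(z)$ contains $x$. Its points see $z$ and are not in the cluster of $z$, so they lie in $K$, and they are generic. Graft this set under the given node, and feed the copy of $x$.

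Now we add the new nodes in three steps.
\begin{enumerate}
\item For each $i$, add a cluster $C_i$ consisting of infinitely many nodes with each $i$-label. If $e_i$ has an exit, graft $C_i$ under an old node with the content of this exit. If the exit is $e(s)$ for an old source $s$, use $s$. Here (Q2) holds by Claim~\ref{c:thread}(b), as $C_i$ and $D_i$ have the same types.
\item For each generic label, take a point $x\in K$ with that label, and add infinitely many copies of $K\cap R_0^+(x)$. If $x$ has an exit, graft them under an old node with the content of this exit. Feed each copy of $x$.
\item For each source $s$ of each $Q_j$, check whether some generic $x$ has an exit with content $\ct(s)$. If so, graft $K\cap R_0^+(x)$ under $s$, and feed the copy of $x$.
\end{enumerate}
Every new label is carried by infinitely many nodes, so (Q1)--(Q3) and (S1) hold. As new sources take one node from each pool, with price $2$, and one from each $C_i$, with the weight of $e_i$ as its price. Nothing was grafted under these clusters, so the new sources are incomparable. Also, (S3) holds, because pools have abundant contents.

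Let $g$ be a new group. If $z$ is seen by a pool, then $\spp_g(z)\ge2$. If $z$ is seen by $C_i$, then by Claim~\ref{c:thread}(c) the $i$-labels contribute at least the weight of $e_i$ to $\spp_g(z)$. Every new node outside the $C_i$ is seen by a pool. If $z\in C_i$ and $e_i$ is light, then $w(z)=1$: the new nodes comparable with $z$ are in $C_i$, and each new group has just one $i$-label, which is single. This gives (Q4) and (S2) for the new nodes.

Finally, we check ($*$) for a source $s$ of $Q_j$ with content $c$. If something was grafted under $s$ in step~3, then $s$ is seen by a pool. Otherwise, the entries of $B_j$ with content $c$ are above no entries of $B$ other than $e_1,\dots,e_k$. Each $e_i$ has at most one exit, so $a_c(B_j)$ is finite and $e(s)$ is defined. By (E2), the $e_i$ under $e(s)$ have total weight at least the price of $s$, and the corresponding $C_i$ were grafted under $s$ in step~1.
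\end{proof}

Theorem~\ref{t:diff} now follows from Lemmas~\ref{l:sound}--\ref{l:compl}.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{t:fmp}]
Let $\varphi$ be consistent with $L=[L_0,L_1]\lc$, and let $(W,R_0,R_1)$ be the canonical frame of $L$. It is a frame for $L$. (Its reduct $(W,R_1)$ is the ultrafilter frame of a countable $L_1$-algebra, and so is isomorphic to a generated subframe of the canonical frame of $L_1$.) We enlarge $R_0$, select finitely many points, and then restore weak connectedness by duplicating points.

A \emph{pattern} is a formula $\tau\land\D_1\pi_1\land\dots\land\D_1\pi_n$, where $\tau$ describes a type, $n\ge0$, and the $\pi_i$ are patterns. So patterns are finite trees labelled with types. Formulas of this kind are combined with Kruskal's theorem in \cite{CFJS}, following the use of that theorem in \cite{GKWZ06}.

Kruskal's theorem \cite{Kruskal} says that in every infinite sequence of finite trees over a finite set of labels, some tree embeds homeomorphically into a later one. Pass to a subsequence with a fixed root label and use the transitivity of $R_1$. We obtain:
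\begin{equation}\label{kruskal}
\text{for any patterns $\pi_0,\pi_1,\dots$, there are $i<j$ such that $\pi_j\to\pi_i$ holds throughout $W$.}
\end{equation}
Write $x\ge y$ if every pattern true at $y$ is true at $x$. Then $x$ and $y$ have the same type. The patterns true at a point are closed under conjunction, up to equivalence. So by compactness,
\begin{equation}\label{sim}
\text{if $x\ge y$ and $yR_1z$, then $xR_1u$ for some $u\ge z$.}
\end{equation}
The next lemma is a version of the familiar decomposition of downsets in a well-quasi-order into finitely many ideals (see \cite{FG}).

\begin{lemma}\label{l:noeth}
{\rm (i)} There is no infinite strictly descending chain of closed, $\ge$-downward closed subsets of $W$.

{\rm (ii)} Every closed set $A$ has a finite subset $A'$ such that each $y\in A$ has some $x\in A'$ with $x\ge y$.
\end{lemma}

\begin{proof}
By \eqref{kruskal}, there are no sets $A_0\supseteq A_1\supseteq\cdots$ and patterns $\pi_i$ such that each $\pi_i$ is satisfied in $A_i$ but not in $A_{i+1}$.

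(i) Given such a chain, take $y\in A_i-A_{i+1}$. No point of $A_{i+1}$ is $\ge y$. So by compactness some pattern true at $y$ is not satisfied in $A_{i+1}$.

(ii) Let $A_i$ be a closed set for which (ii) fails. Then $A_i\neq\emptyset$, and no single point of it satisfies all the patterns satisfied in it. By compactness, finitely many of these patterns are not jointly satisfied in $A_i$. So $A_i$ is the finite union of the closed sets $\{x\in A_i:x\not\models\pi\}$, for these patterns $\pi$. For one of these sets (ii) fails. Call it $A_{i+1}$, and repeat.
\end{proof}

Call a relation $T\subseteq W^2$ \emph{good} if, whenever $xTy$,
\begin{itemize}
\item[(G1)] for every $z$ with $yR_1z$, there is $u$ with $xR_1uTz$;
\item[(G2)] $\ct(y)\subseteq\dm_0(x)$;
\item[(G3)] for every $\psi\in\dm_0(x)-\ct(y)$, there is $w$ with $xTwTy$ and $\psi\in\tr(w)$.
\end{itemize}
By (lcom), transitivity and weak connectedness, $R_0$ is good. Unions of good relations are good. From now on, $T$ is the greatest good relation. Put $D(x)=T(R_1(x))$, and write $x\sqsupseteq y$ if $x$ and $y$ have the same type and $D(x)\supseteq D(y)$.

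\begin{lemma}\label{l:good}
\begin{itemize}
\item[{\rm (a)}] $T$ is transitive and closed. If $xTy$ or $xR_1y$, then $D(x)\supseteq D(y)$.
\item[{\rm (b)}] Each $D(x)$ is closed and $\ge$-downward closed. If $x\ge y$, then $x\sqsupseteq y$.
\item[{\rm (c)}] If $x\sqsupseteq y$ and $yTz$, then $xTz$.
\item[{\rm (d)}] If $xTy$, and $y'$ has the same type as $y$ and $R_1(y')\subseteq D(y)$, then $xTy'$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The relation $T\cup T^2$ is good. Conditions (G1) and (G2) are clear. For (G3), let $xTyTz$ and $\psi\in\dm_0(x)-\ct(z)$. Use (G3) for $(x,y)$ if $\psi\notin\ct(y)$, the point $y$ if $\psi\in\tr(y)$, and (G3) for $(y,z)$ otherwise. So $T$ is transitive.

The topological closure $\overline T$ is good as well. Let a net of pairs $(x_i,y_i)\in T$ converge to $(x,y)$. The types are eventually constant, which gives (G2). For (G3), take a cluster point of the witnesses for $(x_i,y_i)$. For (G1), let $yR_1z$ and $z\models\chi$. Eventually $y_i\models\D_1\chi$, so $x_iR_1u_iTz_i$ with $z_i\models\chi$. Passing to a convergent subnet, we find a $\chi$-point in the closed set $\overline T(R_1(x))$. As $\chi$ was arbitrary, $z$ is in this set. So $T$ is closed. The statement about $D$ follows from (G1) and the transitivity of $T$ and $R_1$.

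(b) The pairs $(x,y)$ such that $x\ge x'Ty'\ge y$ for some $x',y'$ form a good relation, by \eqref{sim} and because $\ge$ is reflexive and preserves types. So they are in $T$. Now use (a) and \eqref{sim}.

(c), (d) Adding all the pairs in question to $T$ gives a good relation. For (G1), note that $R_1(z)\subseteq D(y)\subseteq D(x)$ in (c), and $R_1(y')\subseteq D(y)\subseteq D(x)$ in (d). The types do not change, so (G2) holds, and the old witnesses serve for (G3).
\end{proof}

Call a finite set $Y\subseteq W$ \emph{adequate} if, for every $y\in Y$, every $Z\in\{T(y),R_1(y)\}$ and every $z\in Z$, there is $z'\in Z\cap Y$ with $z'\sqsupseteq z$.

\begin{lemma}\label{l:adeq}
Every $x\in W$ belongs to an adequate set.
\end{lemma}

\begin{proof}
We use induction on $D(x)$, as Lemmas~\ref{l:noeth}(i) and~\ref{l:good}(b) allow. Let $\Lambda=\{y:D(y)=D(x)\}$. Call $y\in\Lambda$ \emph{stable} if $R_1(y)\subseteq D(x)$. Let $Y_0$ consist of $x$ and one stable point of each type for which there is one.

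Next we select maximal points, as in \cite{Fine}. For $y\in\Lambda$ and a type $\tau$, consider the points of type $\tau$ in $R_1(y)\cap\Lambda$. They form a closed set, since within $R_1(y)$ membership in $\Lambda$ is the closed condition $D(z)\supseteq D(x)$. If this set is non-empty, choose an $R_1^+$-maximal point $m(y,\tau)$ in it, with the choice depending only on $R_1(y)$ and $\tau$.

Let $Y_1$ be the closure of $Y_0$ under these choices. If two points chosen along a sequence of successive choices have the same type, then by maximality they are in the same $R_1$-cluster, and so they lead to the same further choices. Hence sequences of bounded length produce all of $Y_1$, and $Y_1$ is finite.

For each $y\in Y_1$, choose finite subsets of $T(y)$ and $R_1(y)$ by Lemma~\ref{l:noeth}(ii). By Lemma~\ref{l:good}(a) and the induction hypothesis, each chosen point outside $\Lambda$ belongs to an adequate set. Let $Y$ be the union of $Y_1$ and these finitely many sets.

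We only need to check adequacy for $y\in Y_1$. Given $z\in Z$, take a chosen $z'\in Z$ with $z'\ge z$. Then $z'\sqsupseteq z$, and if $z'\notin\Lambda$ then $z'\in Y$. So let $z'\in\Lambda$ have type $\tau$. If $Z=R_1(y)$, use $m(y,\tau)$ instead of $z'$. If $Z=T(y)$, then $z'$ is stable by (G1). By Lemma~\ref{l:good}(d), the stable point of type $\tau$ in $Y_0$ is also in $T(y)$, and we use it instead of $z'$.
\end{proof}

Take an adequate set $Y$ containing a $\varphi$-point, and from now on restrict $T$ and $R_1$ to $Y$. By adequacy and Lemma~\ref{l:good}(c), conditions (G1)--(G3) hold within $Y$. By adequacy, (G2) and $R_0\subseteq T$, we also have \eqref{truth} in $(Y,T,R_1)$.

A \emph{run} is a union $A\subseteq Y$ of $T$-clusters such that any two distinct points of $A$ are $T$-comparable, and $\dm_0(x)=\bigcup\{\tr(y):y\in A,\ xTy\}$ for all $x\in A$. It \emph{starts at} $u$ if $u\in A\subseteq T^+(u)$. In that case $\bigcup_{y\in A}\tr(y)=\ct(u)$. If $z\in A$, then $A\cap T^+(z)$ is a run starting at $z$.

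\begin{lemma}\label{l:run}
Let $u\in Y$. If $uTz$ and the run $B$ starts at $z$, then some run $A$ starts at $u$ and has $A\cap T^+(z)=B$. Moreover, at least one run starts at $u$.
\end{lemma}

\begin{proof}
We use induction on $|T^+(u)|$. Let $C$ be the cluster of $u$. Its points have the same successors and the same $\dm_0$. If $z\in C$, take $A=B$. Otherwise, consider the runs $B'$ that start at some $z'\in T(u)-C$ and have $B'\cap T^+(z)=B$. The run $B$ is one of them. Choose one for which $\ct(z')$ is maximal.

If $A=C\cup B'$ is a run, then it is as required. If not, then some $\psi\in\dm_0(u)-\ct(z')$ has no witness in $C\cap T(u)$. By (G3), there is $w\notin C$ with $uTwTz'$ and $\psi\in\tr(w)$. By the induction hypothesis, $B'$ extends to a run starting at $w$. As $\ct(w)\supsetneq\ct(z')$, this contradicts the choice of $B'$.

For the second statement, either $C$ is a run, or there is $z\in T(u)-C$. In the latter case a run starts at $z$ by the induction hypothesis, and the first statement applies.
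\end{proof}

Let $W'$ be the finite set of pairs $(x,A)$ where $A$ is a run starting at $x$. Give $(x,A)$ the type of $x$, and put
\begin{align*}
(x,A)R_0'(y,B)&\quad\text{iff}\quad xTy,\ y\in A\text{ and }B=A\cap T^+(y),\\
(x,A)R_1'(y,B)&\quad\text{iff}\quad xR_1y.
\end{align*}
Then $R_0'$ is transitive and weakly connected, and it is reflexive if $L_0=\sft$. The frame $(W',R_1')$ is a pullback of a frame for $L_1$, and so is a frame for $L_1$. If $(x,A)R_0'(y,B)R_1'(z,C)$, then (G1) gives $u\in Y$ with $xR_1uTz$, and Lemma~\ref{l:run} gives $A'$ with $(x,A)R_1'(u,A')R_0'(z,C)$. So (lcom) holds. Finally, \eqref{truth} holds for $R_0'$ by the definition of runs, and for $R_1'$ because a run starts at every point of $Y$. Thus $\varphi$ is satisfiable in a finite frame for $L$.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{t:undec}]
We use the `tick trick' of \cite{Spaan,GKWZ05} and ranks as in \cite{GKWZ05}. Generating a diagonal backwards, and running a counter machine along it, follows \cite{Kurucz,HK}. The new step is Claim~\ref{c:rank}, where two `margins' do the work of confluence.

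Throughout, we consider models whose relations are transitive, weakly connected and commute, and which are generated by a point $r$. Then $\Box^*\psi=\Box_0^+\Box_1^+\psi$ holds at $r$ iff $\psi$ holds everywhere. Take variables $t_i$ (ticks) and $m_i$ (margins), and let $\gamma$ be the conjunction of the following formulas, for $i<2$:
\begin{align}
&(\D_{1-i}^+t_i\to\Box_{1-i}^+t_i)\land(\D_{1-i}^+m_i\to\Box_{1-i}^+m_i),\label{rigid}\\
&\D_i^+m_i\land(m_i\to\Box_im_i).\label{margin}
\end{align}
Suppose $r\models\Box^*\gamma$. Points satisfying $\inn=\neg m_0\land\neg m_1$ are called \emph{inner}. All predecessors of inner points are inner. Put
\[
\DD_i\psi=\bigl[t_i\land\D_i\bigl(\neg t_i\land\D_i^+(\inn\land\psi)\bigr)\bigr]\lor
\bigl[\neg t_i\land\D_i\bigl(t_i\land\D_i^+(\inn\land\psi)\bigr)\bigr].
\]
This is the diamond of the following relation $S_i\subseteq R_i$ on inner points: $xS_iy$ iff $xR_izR_i^+y$ for some $z$ that differs from $x$ on $t_i$. Note that $xS_iyR_i^+y'$ implies $xS_iy'$ for inner $y'$.

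For inner $x$, let $\rho_i(x)\le\omega$ be the supremum of the lengths of those $R_i$-paths of inner points from $x$ along which $t_i$ alternates. We call $(\rho_0(x),\rho_1(x))$ the \emph{rank} of $x$. For $n<\omega$,
\begin{equation}\label{rank}
\rho_i(x)>n\quad\text{iff}\quad xS_iy\text{ for some $y$ with }\rho_i(y)\ge n.
\end{equation}

\begin{claim}\label{c:rank}
If $x,y$ are inner and $xR_iy$, then $\rho_{1-i}(x)=\rho_{1-i}(y)$.
\end{claim}

\begin{proof}
By symmetry, let $i=0$. By (lcom) and \eqref{rigid}, every alternating inner $R_1$-path from $y$ yields one of the same length from $x$.

Conversely, let $x=z_0R_1\dots R_1z_n$ be such a path. By \eqref{margin}, $z_nR_0v_n$ for some $v_n\models m_0$. By (rcom), there is a path $v_0R_1\dots R_1v_n$ with $z_kR_0v_k$ for all $k$, and $v_0\models m_0$ by \eqref{rigid}. As $y$ is inner, weak connectedness and \eqref{margin} give $yR_0v_0$. So by (lcom) there is a path $y=u_0R_1\dots R_1u_n$ with $u_kR_0v_k$ for all $k$. By \eqref{rigid}, $u_k$ agrees with $z_k$ on $t_1$ and $m_1$, and with $y$ on $m_0$. So this path is inner and alternating.
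\end{proof}

Hence, if $x$ has finite rank $(m,n)$, then the ranks of its $S_0$-successors are exactly the $(m',n)$ with $m'<m$, and those of its $S_1$-successors are exactly the $(m,n')$ with $n'<n$. Let $\delta$ be the conjunction of the following formulas, for $i<2$:
\begin{align}
&\D_i^+(\inn\land\neg\DD_i\top),\label{zero}\\
&p\leftrightarrow\neg\DD_0p\land\neg\DD_1p,\label{diag}\\
&\DD_ip\to\D_i^+(\DD_ip\land\neg\DD_i\DD_ip).\label{succ}
\end{align}

\begin{claim}\label{c:grid}
Suppose that $\delta$ holds at all inner points. Then, for all $n<\omega$ and inner $x$:
\begin{itemize}
\item[{\rm (a)}] if $\rho_0(x),\rho_1(x)\ge n$, then for each $i<2$ there is an inner $y\in R_i^+(x)$ with $\rho_i(y)=n$;
\item[{\rm (b)}] if $\min(\rho_0(x),\rho_1(x))=n$, then $x\models p$ iff $x$ has rank $(n,n)$.
\end{itemize}
\end{claim}

\begin{proof}
For $n=0$, (a) holds by \eqref{zero}. Assume (a) for $n$, and (b) below $n$. By \eqref{diag}, the points of rank $(n,n)$ satisfy $p$. By \eqref{rank} and (a), a point of rank $(m,n)$ with $n<m\le\omega$ has an $S_0$-successor of rank $(n,n)$, and so it refutes $p$. The case of rank $(n,m)$ is symmetric. This gives (b) for $n$.

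It also shows that, among the points with $\rho_1=n$, the formula $\DD_0p$ holds iff $\rho_0>n$, and $\DD_0\DD_0p$ holds iff $\rho_0>n+1$. Now let $\rho_0(x),\rho_1(x)\ge n+1$. By (a) for $n$, there is an inner $z\in R_1(x)$ with $\rho_1(z)=n$. As $\rho_0(z)>n$, by \eqref{succ} there is $w\in R_0^+(z)$ of rank $(n+1,n)$. By (rcom), $xR_0^+yR_1w$ for some $y$, and $\rho_0(y)=n+1$ by Claim~\ref{c:rank}. The case $i=1$ is symmetric. This gives (a) for $n+1$.
\end{proof}

Let $\mathsf{grid}=\Box^*\gamma\land\Box^*(\inn\to\delta)\land\inn\land p$. If $r\models\mathsf{grid}$, then by Claim~\ref{c:grid} the rank of $r$ is $(\nu,\nu)$ for some $\nu\le\omega$, and there are points of rank $(n,n)$ for all finite $n\le\nu$.

Next we describe the intended models. Let $\nu\le\omega$, and let $\F_0\times\F_1$ be a frame for $L$ in which both $\F_i$ contain a $(\nu+2,>)$-type chain if $\nu<\omega$, and an $(\omega+1,>)$-type chain if $\nu=\omega$. Both $\F_i$ are transitive. If the chain in $\F_i$ is $(a_m)_m$, then the \emph{level} of a point $x$ of $\F_i$ is $\sup\{m<\omega:xR^+a_{m+1}\}$. It is undefined if this set is empty. In the product, make $m_i$ true where the $i$th level is undefined, $t_i$ true where it is finite and odd, and $p$ true where the two levels are defined and equal.

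Then an $S_i$-step lowers the $i$th level, and every lower level can be reached by such a step. It follows that $\mathsf{grid}$ holds at the pair of the initial points of the two chains, which has levels $(\nu,\nu)$. We call this the \emph{standard model of size $\nu$}.

\medskip
(ii) Consider the formula
\[
\mathsf{grid}\land\DD_0\top\land\neg\DD_0(\DD_1p\land\neg\DD_1\DD_1p).
\]
It is satisfied in the standard model of size $\omega$. Suppose that it holds at $r$ in some frame for $L$. If $r$ had finite rank $(n,n)$, then $n\ge1$, and an $S_0$-successor of rank $(n-1,n)$ would violate the last conjunct. So there are points of rank $(n,n)$ for all $n<\omega$, and the frame is infinite.

\medskip
(i) We use deterministic counter machines \cite{Minsky}, started with empty counters. In each state, a machine either increments a counter, or tests a counter and decrements it if it is non-zero. In the second case the next state depends on the outcome. There are two special states $\mathsf{acc}$ and $\mathsf{rej}$, in which the machine stays forever, incrementing a counter. The sets of machines reaching $\mathsf{acc}$ and reaching $\mathsf{rej}$ are recursively inseparable.

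Let $s_0,s_1,\dots$ be the sequence of states in the run of a machine $M$. Call $(m,n)$ a \emph{$k$-pair} if, for some $j$, step $m$ is the $j$th increment of counter $k$ and step $n$ is its $j$th successful decrement. So each decrement is paired with the oldest increment not yet used. In other words, $(m,n)$ is a $k$-pair iff
\begin{equation}\label{pair}
\parbox{0.85\textwidth}{$s_n$ tests counter $k$, $m<n$, $s_m$ increments counter $k$, and there is no $k$-pair $(m',n)$ with $m'<m$ or $(m,n')$ with $n'<n$.}
\end{equation}
We use the states as variables, and a further variable $q_k$ for each counter. Let $\mathsf{inc}_k$ and $\mathsf{test}_k$ be the disjunctions of the states that increment and test counter $k$, respectively. Let $\delta_M$ say that exactly one state holds, that $\mathsf{rej}$ does not hold, and that
\begin{align}
&\D_0(\inn\land s)\to s\quad\text{for each state $s$},\qquad\quad\neg\DD_1\top\to s_0,\label{state}\\
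&q_k\leftrightarrow\mathsf{test}_k\land\DD_1(p\land\mathsf{inc}_k)\land\neg\DD_0q_k\land\neg\DD_1q_k\quad\text{for each counter $k$},\label{token}\\
&\DD_1(p\land s\land\xi)\land\neg\DD_1\DD_1p\to s'\quad\text{for each transition from $s$ to $s'$}.\label{step}
\end{align}
In \eqref{step}, $\xi$ is $\top$ for an increment, $\DD_0q_k$ for a successful decrement of counter $k$, and $\neg\DD_0q_k$ for a test that finds counter $k$ empty. Put
\[
\varphi_M=\mathsf{grid}\land\Box^*(\inn\to\delta_M)\land\mathsf{acc}.
\]

Suppose that $s_\nu=\mathsf{acc}$ for some $\nu<\omega$. In the standard model of size $\nu$, let a point with levels $(m,n)$ satisfy just the state $s_n$, and satisfy $q_k$ iff $(m,n)$ is a $k$-pair. By \eqref{pair}, $\varphi_M$ is satisfied. So $\neg\varphi_M\notin L$.

Suppose next that $M$ reaches $\mathsf{rej}$, and that $r\models\varphi_M$ in a frame for $[\kft,\kft]\cm$. We show that every inner point $x$ of finite rank $(m,n)$ satisfies $s_n$, and satisfies $q_k$ iff $(m,n)$ is a $k$-pair. We use induction on $n$.

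For $n=0$, the state is right by \eqref{state}. For $n>0$, take $y$ with $rR_1^+yR_0^+x$. Then $\rho_1(y)=n$ and $\rho_0(y)=\rho_0(r)=\rho_1(r)\ge n$. So by Claim~\ref{c:grid} there is $z\in R_0^+(y)$ of rank $(n-1,n)$. This point satisfies $\neg\DD_1\DD_1p$, and has an $S_1$-successor of rank $(n-1,n-1)$. By the induction hypothesis, this successor satisfies $p\land s_{n-1}$, and it satisfies $\DD_0q_k$ iff step $n-1$ successfully decrements counter $k$. So $z\models s_n$ by \eqref{step}, and by \eqref{state} the same holds for $y$ and $x$. The statement about $q_k$ now follows from \eqref{pair} and \eqref{token}, by induction on $m$.

As $r\models\mathsf{acc}$ and no $s_n$ is $\mathsf{acc}$, the rank of $r$ is $(\omega,\omega)$. But then every $s_n$ holds at some inner point, including $\mathsf{rej}$, contrary to $\delta_M$. So $\neg\varphi_M\in[\kft,\kft]\cm\subseteq L$, by Kripke completeness of the former logic. A decision procedure for $L$ would therefore separate the two inseparable sets.
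\end{proof}

\section{Discussion and open problems}\label{disc}

We have seen that for $L_1\in\{\sft,\diff\}$ the logic $[\kft,L_1]\lc$ is decidable, while $[\kft,L_1]\cm$ is not. Here are some questions that our proofs do not answer.

\smallskip
(I) The algorithms given by Theorems~\ref{t:diff} and~\ref{t:fmp} search for a proof and for a countermodel or quasimodel in parallel, and we obtain no bound on their \emph{complexity}. Are $[\kft,\diff]\lc$ and $[\sft,\sft]\lc$ decidable in primitive recursive time? Several expanding products are decidable but not in primitive recursive time \cite{GKWZ06}.

\smallskip
(II) Neither positive theorem covers $[\kft,\kft]\lc$. The last step in the proof of Theorem~\ref{t:fmp} duplicates points, and two copies of an $R_1$-irreflexive point can violate the weak connectedness of $R_1$. Theorem~\ref{t:diff} deals with such points by counting them, but its proof uses the symmetry of $R_1$. Is $[\kft,\kft]\lc$ decidable, and does it have the fmp?

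\smallskip
(III) Bull's theorem is about \emph{all} extensions of $\sft$, whereas the constructions in the proof of Theorem~\ref{t:fmp} enlarge clusters in both dimensions. For which pairs $L_0,L_1$ of extensions of $\sft$ does $[L_0,L_1]\lc$ have the fmp?

\end{document}
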